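\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,a4wide,framed}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{When does one asset help another?\\ Minimax volatility matrix estimation under\\ limit order microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ask quotes can be modelled as an efficient price plus non-negative noise whose distribution function behaves like $x^\beta$ near zero. Since the tail index $\beta$ determines the rate of volatility estimation, it has been suggested that quotes of one asset could improve the rate for another one. We determine when this happens. We consider $d$ continuous semimartingales whose spot volatility matrix is bounded by a matrix $S$. They are quoted at Poisson times with intensities $n_j$, and the noise densities are known, regular away from the boundary, and have tail indices $\beta_j$ in a compact subset of $(0,2)$. Up to logarithmic factors, the minimax error for the integrated variance of a portfolio $w$ is $(w^\top Sw\cdot w^\top\Delta w)^{1/2}$, where $\Delta$ is the positive definite solution of
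\[\Delta\,\diag\big(n_j\Delta_{jj}^{\beta_j/2-1}\big)\,\Delta=S\,.\]
The dimension may grow polynomially, and $S$ may be as close to singular as $\diag(1/n_j)$. The lower bound has no logarithmic factor and a constant free of the dimension. The upper bound is attained by an explicit filter and needs no smoothness of the volatility. In fixed dimension it is attained without knowing $S$, if the spot volatility matrix is bounded by a multiple of its time average. A single stock gains a polynomial factor only if the other assets nearly replicate it, whereas an index gains one at fixed correlations as the number of its constituents grows.
\end{abstract}

\section{Introduction}

Anyone who measures the risk of one stock has the quotes of many other stocks at hand. Their prices are correlated and their microstructure noise is different, so they should be of some use. For regular, centred noise it is known precisely how much use they are. The optimal rate of volatility estimation from $n$ observations is $n^{-1/4}$, see \citet{GJ} and \citet{reiss}. \citet{BHMR} found the efficiency bound for the whole volatility matrix. It shows that correlated assets reduce the asymptotic variance, even for the volatility of a single asset.

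The quotes in a limit order book call for another model. Ask quotes lie above the efficient price, which thus becomes a stochastic boundary of the observations. \citet{BJR} introduced this \emph{limit order microstructure noise} and proved that the optimal rate improves to $n^{-1/3}$ when the noise distribution function is asymptotically linear at zero. Spot volatility estimation and jump tests were developed in \citet{spot} and \citet{BHR}. These methods work with local minima of the quotes of one asset. \citet{BGJ} study asset-specific noise distributions, both statistically and empirically.

In the outlook of his review, \citet{review} proposes a multivariate model in which every asset has its own \emph{tail index} at the boundary. He expects that the gains from other assets will then affect the rates of convergence, so that the quotes of Google might give a faster rate for the volatility of Apple. To our knowledge, no minimax theory for this model is available. Two difficulties stand in the way. One-sided noise does not behave well under linear combinations: averaging quotes across assets destroys the sharp boundary which made the fast rate possible. Moreover, the information in the quotes of an asset depends on how well its price is already known from the other assets, and the same is true for each of those.

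We solve the problem, up to logarithmic factors, for continuous prices, Poisson quote times, known noise densities and tail indices between $0$ and $2$. The interaction between the assets is captured by one nonlinear matrix equation. Its solution gives the minimax error for every variance, covariance and portfolio variance, over the class of volatility processes bounded by a given matrix $S$. Three consequences answer the question above.
\begin{itemize}
\setlength{\itemsep}{.05cm}
\item If the squared multiple correlation $R_j^2$ of asset $j$ with the other assets stays away from one, its rate remains $n^{-1/(2+\beta_j)}$. This holds for any number of other assets and for all their tail indices.
\item The expected gain does occur close to singularity. For two assets with correlation $\rho$ and $\beta_1<\beta_2$, the rate for the second one is $n^{-1/(2+\beta_1)}+((1-\rho^2)/n)^{1/(2+\beta_2)}$.
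\item For the equally weighted index of $d$ stocks with tail index $\beta$ and a fixed common correlation, the rate is $n^{-1/(2+\beta)}d^{-1/4}$.
\end{itemize}

Section \ref{sec:2} introduces the model and the matrix equation. In Section \ref{sec:3} we construct the estimator. It replaces local minima by a transformation which turns one-sided noise into centred noise of small variance. Section \ref{sec:4} gives the lower bound and works out the three consequences. Two classical tools, the geometric mean of matrices and Mecke's formula, are recalled in boxes. Section \ref{sec:5} lists what remains open, and the proofs of the theorems follow in Sections \ref{sec:6} and \ref{sec:7}.

\section{Elements of the multivariate boundary model\label{sec:2}}

On a filtered probability space, let the efficient log-prices, measured from their known opening values, be
\begin{align}\label{X}X_t=\int_0^t\sigma_s\,(\theta_s\,\dd s+\dd W_s)\,,\quad t\in[0,1].\end{align}
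Here $W$ is a $d$-dimensional Brownian motion, $\sigma$ and $\theta$ are predictable, and $|\theta_t|\le K$ for a constant $K\ge 1$. We write $\Sigma_t=\sigma_t\sigma_t^\top$. The target is the \emph{integrated volatility matrix} $[X]=\int_0^1\Sigma_t\,\dd t$.

Asset $j$ is quoted at the times of a Poisson process with intensity $n_j$. A quote at time $t$ is
\begin{align}Y=X_t^j+\epsilon\,,\end{align}
where $\epsilon>0$ has density $f_j$. Formally, the triples $(t,j,\epsilon)$ are the atoms of a Poisson random measure with intensity $n_jf_j(y)\,\dd t\,\dd y$ with respect to the given filtration. We observe the triples $(t,j,Y)$. The observations are hence non-synchronous, and the volatility may depend on past prices and quotes in any way.

\begin{assump}\label{ass}
For some $\beta_0\in(0,1]$ we have $\beta_0\le\beta_j\le2-\beta_0$. Moreover, $n^{1/K}\le n_j\le n$ and $d\le n^K$.
\begin{enumerate}
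\item[(a)] On $(0,1]$ it holds that $f_j(y)=y^{\beta_j-1}g_j(y)$, where $g_j\in C^2[0,1]$, $1/K\le g_j\le K$ and $|g_j'|,|g_j''|\le K$.
\item[(b)] $\sqrt{f_j}$ is locally absolutely continuous on $(0,\infty)$, and $\int_1^\infty((\sqrt{f_j})')^2\le K$.
\end{enumerate}
\end{assump}
Gamma distributions with shape $\beta_j$ and shifted Pareto distributions are examples. No moments of the noise are required. Part (b) excludes further informative boundaries and is only used for the lower bound.

Inequalities between symmetric matrices refer to the positive semidefinite order, and $|w|_A=(w^\top Aw)^{1/2}$. Put $N=\diag(n_j)$ and $\ell=\log n$. We call a symmetric matrix $S$ \emph{admissible} if
\[N^{-1}\le S\quad\text{and}\quad S_{jj}\le\sqrt{n_j}\ \text{ for all }j.\]
The class $\mathcal P(S)$ consists of all models \eqref{X} with $\Sigma_t\le S$ for all $t$. The constants $c$ and $C$ depend only on $\beta_0$ and $K$, and may change from line to line.

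The following heuristic suggests the answer. Suppose that $X^j_t$ is known up to an error $\delta_j$. The informative quotes are then those within about $\delta_j$ of the boundary. There are $n_j\delta_j^{\beta_j}$ of them per unit of time, and each has precision $\delta_j^{-2}$. So the quotes should act like observations in white noise with precision $\Lambda_j=n_j\delta_j^{\beta_j-2}$. For such observations, the error covariance $\Delta$ of the filter of \citet{KB} solves $\Delta\Lambda\Delta=S$. It has to reproduce the errors we started from, which leads to
\begin{align}\label{fix}\Delta\Lambda\Delta=S\,,\qquad\Lambda=\diag\big(n_j\delta_j^{\beta_j-2}\big)\,,\qquad\delta_j^2=\Delta_{jj}\,.\end{align}

\begin{framed}
\noindent\textbf{The geometric mean} of two positive definite matrices is
\[A\#B=A^{1/2}\big(A^{-1/2}BA^{-1/2}\big)^{1/2}A^{1/2}.\]
It is the unique positive definite solution $G$ of $GA^{-1}G=B$. It is increasing in both arguments and satisfies $(aA)\#(bB)=\sqrt{ab}\,(A\#B)$ for $a,b>0$, see Chapter 4 of \citet{bhatia}. The first equation in \eqref{fix} thus says that $\Delta=\Lambda^{-1}\#S$.
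\end{framed}

\begin{prop}\label{prop}
For every positive definite $S$, equation \eqref{fix} has a unique positive definite solution $\Delta=\Delta(S)$. If $S\le aS'$ with $a\ge1$, then $\Delta(S)\le a\Delta(S')$. With $\tau_j^2=1/(S^{-1})_{jj}$, it holds that
\begin{align}\label{sandwich}\tau_j^2\le n_j\delta_j^{2+\beta_j}\le S_{jj}\,.\end{align}
\end{prop}
\begin{proof}
For $x\in(0,\infty)^d$, let $T_S(x)$ be the diagonal of $\diag(x_j^{1-\beta_j/2}/n_j)\#S$. If $x\le rx'$ and $S\le aS'$ with $r,a\ge1$, the corresponding geometric means are ordered up to the factor $\sqrt{ra}$. Taking $S=S'$ and $a=1$ shows that $T_S$ is a contraction for the metric $\max_j|\log(x_j/x_j')|$. This gives existence and uniqueness. For the fixed points $x$ and $x'$ of $T_S$ and $T_{S'}$, the number $r=\max(1,\max_jx_j/x_j')$ satisfies $r\le\sqrt{ra}$. Hence $r\le a$, which gives the comparison. Finally, $S_{jj}=\sum_k\Delta_{jk}^2\Lambda_k\ge\delta_j^4\Lambda_j$. In the same way, $S^{-1}=\Delta^{-1}\Lambda^{-1}\Delta^{-1}$ yields $(S^{-1})_{jj}\ge((\Delta^{-1})_{jj})^2/\Lambda_j\ge1/(\delta_j^4\Lambda_j)$.
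\end{proof}

Equation \eqref{fix} has the same structure as the equation for the weights of \citet{lewis} in the geometry of $L_p$-spaces. The contraction argument is the one which \citet{CP} use for these weights. For a linear functional $\tr(H[X])$, with $H$ symmetric, we set
\begin{align}V_S(H)=\tr\big(H\Delta(S)HS\big)\,.\end{align}
For a portfolio variance this is $V_S(ww^\top)=|w|_S^2|w|_\Delta^2$. If we formally put $\beta_j=2$, then $\Lambda$ no longer depends on $\Delta$, and $V_S$ is a multiple of the efficiency bound of \citet{BHMR} for constant volatility.

Diagonalizing $S^{1/2}\Lambda S^{1/2}$ gives an invertible matrix $E$ and positive \emph{frequencies} $\lambda=\diag(\lambda_a)$ with
\begin{align}\label{coord}S=EE^\top,\quad E^\top\Lambda E=\lambda^2,\quad\Delta=E\lambda^{-1}E^\top,\quad\Gamma:=\Delta\Lambda=E\lambda E^{-1}.\end{align}
For admissible $S$, \eqref{sandwich} and $S^{-1}\le N$ imply that
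\begin{align}\label{range}n^{-1}\le\delta_j\le n_j^{-1/8}\qquad\text{and}\qquad1\le n^{\beta_0/(16K)}\le\lambda_a\le n^{K+2}.\end{align}

\section{Turning one-sided noise into centred noise\label{sec:3}}

Subtracting the mean of the noise from a quote, if the mean exists, gives an unbiased estimate of the price with a variance of order one. If the price is already known up to an error $b$, an unbiased estimate with a much smaller variance exists. We obtain it from a deconvolution kernel in the spirit of \citet{SC}.

\begin{lem}\label{lin}
Under Assumption \ref{ass}(a), for every $0<b\le c$ there is a function $\psi$ which vanishes outside $[-b,2b]$ and satisfies $|\psi|\le Cb^{1-\beta_j}$, such that for $\epsilon\sim f_j$ and all $|x|\le b$
\begin{align}\label{unb}\E[\psi(x+\epsilon)]=x\,,\qquad\E[\psi(x+\epsilon)^2]\le Cb^{2-\beta_j}.\end{align}
\end{lem}
\begin{proof}
We drop the index $j$. Let $\tilde f$ be $f$ times a smooth cut-off which is one on $[0,1/2]$ and zero beyond $1$, and let $F$ be its Laplace transform. Write $\tilde f(y)=g(0)y^{\beta-1}e^{-y}+r(y)$. Near zero, $r$, $r'$ and $r''$ are of the orders $y^\beta$, $y^{\beta-1}$ and $y^{\beta-2}$, and they decay exponentially at infinity. Integrate by parts once, and a second time over $y>1/|z|$. This bounds the Laplace transform of $r$ by $C(|z|^{-1-\beta}+|z|^{-2})\log|z|$ for $\Re z\ge2$. The transform of the first term is a constant times $(1+z)^{-\beta}$. Therefore $|F(z)|\ge c|z|^{-\beta}$ for $\Re z\ge C$.

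Fix a smooth $\chi$ with support in $[-2,2]$ and $\chi(x)=x$ on $[-1,1]$. Put $\chi_b(x)=b\chi(x/b)$ and $B(z)=\int e^{zx}\chi_b(x)\,\dd x$, so that $|B(z)|\le Cb^2e^{2b|\Re z|}(1+b|z|)^{-4}$. Define the real function
\[\psi(x)=\frac1{2\pi\mathrm i}\int_{\Re z=1/b}e^{-zx}\frac{B(z)}{F(z)}\,\dd z\,.\]
Then $|\psi(x)|\le Cb^{1-\beta}e^{-x/b}$, and Fubini's theorem gives $\int\psi(x+y)\tilde f(y)\,\dd y=\chi_b(x)$. Moving the contour to the right shows that $\psi(x)=0$ for $x>2b$. For $|x|\le b$, the integral thus only involves $y\le3b\le1/2$, where $\tilde f=f$. It does not change if we set $\psi$ to zero on $(-\infty,-b)$. The second bound in \eqref{unb} follows from $\P(\epsilon\le3b)\le Cb^\beta$.
\end{proof}

For standard exponential noise, $\psi$ is simply $\chi_b-\chi_b'$ on $[-b,2b]$. The variance in \eqref{unb} corresponds to the precision predicted by the heuristic. It remains to keep the price error below $b$, and a filter does so by itself.

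Given an admissible $S$, put $L=\ell^{4/\beta_0}$ and $b_j=L\delta_j$. Let $\psi_j$ be the function from Lemma \ref{lin} for $b=b_j$, which exists for large $n$ by \eqref{range}. Order the quotes of all assets in time as $(t_i,j_i,Y_i)$. The filter starts at $\hat X_0=0$, is constant between the quotes, and jumps at $t_i$ by
\begin{align}\label{filter}J_i=\frac1{n_{j_i}}\,\psi_{j_i}\big(Y_i-\hat X^{j_i}_{t_i-}\big)\,\Gamma e_{j_i}\,,\end{align}
where $e_j$ is the $j$th unit vector. A quote of one asset hence updates all prices. Passing innovations through a nonlinear function is a classical device in filtering, see \citet{masreliez}. What matters here is that \eqref{unb} makes the error dynamics exactly linear. Our estimator is a realized kernel, cf.\ \citet{BNHLS}, with matrix-valued weights:
\begin{align}\label{est}\hat\Sigma(S)=\sum_iJ_iJ_i^\top+2\sum_{k<i}\Big(e^{-\Gamma(t_i-t_k)}J_iJ_k^\top+J_kJ_i^\top e^{-\Gamma^\top(t_i-t_k)}\Big).\end{align}

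\begin{theo}\label{upper}
Grant Assumption \ref{ass}(a) and let $A>0$. For $n\ge n_0(A,\beta_0,K)$, every admissible $S$, every model in $\mathcal P(S)$, every symmetric $H$ and every $w\in\R^d$, it holds with probability at least $1-n^{-A}$ that
\begin{align}\label{up1}\big|\tr\big(H(\hat\Sigma(S)-[X])\big)\big|&\le\ell^{1+8/\beta_0}\big(\rank(H)\,V_S(H)\big)^{1/2},\\
\label{up2}\sup_{t\le1}|w^\top(\hat X_t-X_t)|&\le\ell^{4/\beta_0}|w|_\Delta\,.\end{align}
This remains true if the estimator and $\Delta$ are computed from the $f_j$, while the true noise densities $f_j^*$ are positive on $(0,3b_j]$ and satisfy
\begin{align}\label{mis}\sum_{j=1}^dn_j\int_0^{3b_j}\frac{(f_j^*-f_j)^2}{f_j}\le K\,.\end{align}
\end{theo}

Variances and covariances of portfolios correspond to $\rank(H)\le2$. Condition \eqref{mis} shows that the noise densities are only needed approximately and close to the boundary. The matrix $S$, on the other hand, can carry much prior information, such as an approximate hedge ratio between two stocks. In fixed dimension it can be learned from the same data.

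\begin{theo}\label{adapt}
Grant Assumption \ref{ass}(a) and let $d$ be fixed. There is an estimator $\hat\Sigma^{ad}$, depending only on the quotes, $n$, $\beta_0$, the $n_j$ and the $f_j$, with the following property. Put $S^*=[X]+N^{-1}$, and suppose that almost surely $\Sigma_t\le KI$ and $\Sigma_t\le KS^*$ for all $t$. Then for every $A>0$ and $n\ge n_0(A,d,\beta_0,K)$, with probability at least $1-n^{-A}$,
\[\big|\tr\big(H(\hat\Sigma^{ad}-[X])\big)\big|\le\ell^{3+8/\beta_0}\,V_{S^*}(H)^{1/2}\quad\text{for all symmetric }H.\]
\end{theo}

\section{Can other assets improve the rate?\label{sec:4}}

The next result shows that no method can do substantially better, even if the volatility matrix is known to be constant. Let $\P_\Sigma$ denote the model with $\theta=0$ and $\Sigma_t\equiv\Sigma$.

\begin{theo}\label{lower}
Under Assumption \ref{ass}, there is $c=c(\beta_0,K)>0$ such that for all $n$, all admissible $S$ and all symmetric $H$
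\[\inf_T\ \sup_{S/4\le\Sigma\le S}\P_\Sigma\Big(|T-\tr(H\Sigma)|\ge c\,V_S(H)^{1/2}\Big)\ge\frac38\,,\]
where the infimum is over all estimators.
\end{theo}

Call the \emph{minimax error} the infimum of all $r$ for which some estimator errs by more than $r$ with probability at most $1/4$, uniformly over $\mathcal P(S)$. For $H$ of bounded rank and large $n$, Theorems \ref{upper} and \ref{lower} place it between $cV_S(H)^{1/2}$ and a power of $\ell$ times $V_S(H)^{1/2}$.

The obstacle in the proof of Theorem \ref{lower} is that the noise has infinite Fisher information. A few quotes come extremely close to the boundary, and several of them together could reveal some portfolio with great precision. We bound the joint information of all quotes by the sum of their individual contributions, each computed given all the other quotes. Leave-one-out arguments of this kind are familiar from high-dimensional regression, see \citet{EK}. For Poisson sampling they rest on an exact identity.

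\begin{framed}
\noindent\textbf{Mecke's formula.} Let $\Pi$ be a Poisson process with finite intensity measure $\mu$. For a non-negative or integrable function $\Phi$ of a point and a configuration,
\[\E\Big[\sum_{z\in\Pi}\Phi(z,\Pi\setminus\{z\})\Big]=\int\E[\Phi(z,\Pi)]\,\mu(\dd z)\,,\]
see Theorem 4.1 of \citet{LP}. Seen from one of its points, the rest of a Poisson process is again the same Poisson process.
\end{framed}

We now return to the question from the introduction, under Assumption \ref{ass}. The quantity $\tau_j^2=S_{jj}(1-R_j^2)$ is the residual variance of asset $j$ after a regression on all other assets. Since $V_S(e_je_j^\top)=S_{jj}\delta_j^2$, inequality \eqref{sandwich} gives the following.

\begin{cor}\label{c1}
For admissible $S$, the minimax error for $[X]_{jj}$ is at least
\[c\,(1-R_j^2)^{1/(2+\beta_j)}\,S_{jj}^{1/2}\,(S_{jj}/n_j)^{1/(2+\beta_j)}\,.\]
\end{cor}
With $R_j=0$, this is up to logarithms the error attainable from the quotes of asset $j$ alone. At a fixed non-singular correlation matrix there is therefore no polynomial gain. The picture changes for close substitutes.

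\begin{cor}\label{c2}
Let $d=2$, $n_1=n_2=n$ and $\beta_1<\beta_2$ be fixed. Let $S$ have unit diagonal and correlation $\rho$, with $1-|\rho|\ge1/n$. Up to logarithmic factors, the minimax error for $[X]_{22}$ is
\[n^{-1/(2+\beta_1)}+\Big(\frac{1-\rho^2}{n}\Big)^{1/(2+\beta_2)}.\]
\end{cor}
\begin{proof}
Put $\tau^2=1-\rho^2$. The formula for the square root of a $2\times2$ matrix gives
\[\delta_j^2=\frac{1+\tau\sqrt{\Lambda_1\Lambda_2}/\Lambda_j}{(\Lambda_1+\Lambda_2+2\tau\sqrt{\Lambda_1\Lambda_2})^{1/2}}\,.\]
The asset with the larger $\Lambda_j$ has the smaller $\delta_j$, and for it $\delta_j^2\asymp\Lambda_j^{-1/2}$, that is, $\delta_j\asymp n^{-1/(2+\beta_j)}$. Since $\delta_1\le n^{-1/(2+\beta_1)}$ by \eqref{sandwich}, this is the first asset for large $n$. Then $\delta_2^2\asymp\delta_1^2+\tau n^{-1/2}\delta_2^{1-\beta_2/2}$, and solving for $\delta_2$ yields the claim.
\end{proof}
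The second asset inherits the full rate of the first one once $1-\rho^2\le n^{-(\beta_2-\beta_1)/(2+\beta_1)}$. For constant volatility, Theorem \ref{adapt} attains the rate in Corollary \ref{c2} without knowledge of $\rho$ or of the hedge ratio. Our last example has many assets.

\begin{cor}\label{c3}
Let $n_j=n$ and $\beta_j=\beta$ for all $j\le d$. Let $S$ have unit diagonal and a common correlation $\rho\in[1/2,1-1/n]$, and put $m=1+d(1-\rho)$. Up to logarithmic factors, the minimax errors for the integrated variances of a single stock and of the equally weighted index are, respectively,
\[\Big(\frac m{nd}\Big)^{1/(2+\beta)}\qquad\text{and}\qquad\Big(\frac m{nd}\Big)^{1/(2+\beta)}m^{-1/4}.\]
\end{cor}
\begin{proof}
By symmetry and uniqueness, $\Lambda=\Lambda_1I$ and $\Delta=\Lambda_1^{-1/2}S^{1/2}$. The diagonal entries of $S^{1/2}$ equal some $s\asymp(m/d)^{1/2}$, and \eqref{fix} becomes $\delta_1^{2+\beta}=s^2/n$. The index $w=(1/d,\ldots,1/d)^\top$ has $|w|_S\asymp1$ and $w^\top S^{1/2}w\asymp d^{-1/2}$. Hence $|w|_\Delta^2\asymp\delta_1^2m^{-1/2}$.
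\end{proof}
For $d(1-\rho)\le1$, the $nd$ quotes are as good as $nd$ quotes of one asset. For fixed $\rho$, the index has the rate $n^{-1/(2+\beta)}d^{-1/4}$. The exponent of $n$ is that of one-sided noise, while the exponent of $d$ is that of regular noise. The reason is that the idiosyncratic movements blur the boundary of each stock before its information is pooled with the others.

\section{Outlook\label{sec:5}}

Our bounds match only up to logarithms. We expect the lower bound to have the right order for constant volatility, since the logarithms enter when we force the filter to stay within its windows at all times. Efficiency constants remain open.

Adaptation to $S$ is proved only in fixed dimension, and the noise densities have to be known in the sense of \eqref{mis}. Estimating the loadings of a large factor model and the noise distributions together with the volatility is a natural next step. We have not treated price jumps, tail indices $\beta_j\ge2$ or synchronous observations. The last restriction may matter, because two simultaneous quotes close to their boundaries reveal a spread with no price movement in between.

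\section{Proofs of Theorems \ref{upper} and \ref{adapt}\label{sec:6}}

We write $\|\cdot\|_q$ for the norm of $L^q$ and $\|\cdot\|_F$ for the Frobenius norm. For a vector-valued martingale $M$ starting at zero and $q\ge2$, we use the Burkholder--Rosenthal inequality
\begin{align}\label{BR}\Big\|\sup_{t\le1}|M_t|\Big\|_q\le Cq\Big(\big\|(\tr\langle M\rangle_1)^{1/2}\big\|_q+\Big\|\sup_{t\le1}|M_t-M_{t-}|\Big\|_q\Big).\end{align}
Its constant does not depend on the dimension, see Theorem 4.1 of \citet{pinelis}, whose discrete-time statement extends by discretization. From now on $q=\lceil\ell\rceil$, so that $(C/\ell)^q$ is smaller than any power of $1/n$ for large $n$.

\subsection*{Proof of Theorem \ref{upper}}

\emph{Step 1: Change of measure.} By Girsanov's theorem there is an equivalent measure $\Q$ under which $X$ has no drift and the marks $\epsilon\le3b_j$ of asset $j$ have intensity $n_jf_j$. By $|\theta|\le K$ and \eqref{mis}, we have $\E_\Q[(\dd\P/\dd\Q)^2]\le e^{K^2+K}$. Hence $\P(\cdot)\le C\Q(\cdot)^{1/2}$, and it suffices to work under $\Q$. The distribution of the larger marks will play no role.

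\emph{Step 2: A linear system.} Let $Z'=X-\hat X$. Let $M^j$ be the compensated sum, over the quotes of asset $j$, of
\[n_j^{-1}\psi_j(Z_{t-}'^{\,j}+\epsilon)\,\mathbf 1\{|Z_{t-}'^{\,j}|\le b_j\}\,.\]
Only marks $\epsilon\le3b_j$ contribute. By \eqref{unb}, the compensator has density $Z_t'^{\,j}\mathbf 1\{|Z_t'^{\,j}|\le b_j\}$. Put $U=\Gamma M$, and let $Z$ solve
\begin{align}\label{Z}\dd Z_t=\dd X_t-\Gamma Z_t\,\dd t-\dd U_t\,,\quad Z_0=0.\end{align}
Then $Z'=Z$ up to and including the first time at which some $|Z'^{\,j}|$ exceeds $b_j$. In particular, $Z'=Z$ on $[0,1]$ on the event
\[\Omega_n=\Big\{\sup_{t\le1}|Z_t^j|\le b_j/2\text{ for all }j\Big\}.\]

The $M^j$ are orthogonal, and $\dd\langle M^j\rangle_t\le CL^{2-\beta_0}\Lambda_j^{-1}\dd t$ by \eqref{unb}. Since $\Gamma\Lambda^{-1}\Gamma^\top=S$, we obtain $\dd\langle U\rangle_t\le CL^{2-\beta_0}S\,\dd t$. A jump of $U$ is $\Delta e_j$ times a number of absolute value at most $CL^{1-\beta_j}/\delta_j$, and $|\Delta e_j|_{\Delta^{-1}}=\delta_j$.

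We now pass to the coordinates \eqref{coord}, multiplying the processes by $E^{-1}$ and portfolio vectors by $E^\top$, and keep the notation. Then $S=I$, $\Gamma=\lambda$, $\Delta=\lambda^{-1}$, and
\begin{align}\label{char}\dd\langle X\rangle_t\le I\,\dd t\,,\qquad\dd\langle U\rangle_t\le CL^{2-\beta_0}I\,\dd t\,,\qquad|\lambda^{1/2}(U_t-U_{t-})|\le CL^{1-\beta_0}.\end{align}
As $L^{\beta_0/2}=\ell^2$, inequality \eqref{BR} yields for deterministic matrix-valued $k$ and $Y\in\{X,U\}$ that
\begin{align}\label{ker}\Big\|\sup_{t\le1}\Big|\int_0^tk(r)\,\dd Y_r\Big|\Big\|_{2q}\le\frac{CL}\ell\Big(\Big(\int_0^1\|k(r)\|_F^2\,\dd r\Big)^{1/2}+\sup_r\|k(r)\lambda^{-1/2}\|_F\Big).\end{align}

\emph{Step 3: The filter stays in its windows.} Let $h=1/\max_a\lambda_a$, and let $s$ be a multiple of $h$. For $t\in[s,s+h]$, the solution of \eqref{Z} satisfies
\[v^\top Z_t=\sum_{m\ge0}\frac{(s-t)^m}{m!}\int_0^tv^\top\lambda^me^{-\lambda(s-r)}\,\dd(X-U)_r\,.\]
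For $r\le s+h$, the entries of the $m$th kernel are bounded by $e\,h^{-m}|v_a|e^{-\lambda_a(s+h-r)}$. The bracket in \eqref{ker} is thus at most $Ch^{-m}|v|_\Delta$. We sum over $m$ and take the maximum over the at most $2n^{K+2}$ intervals, which costs a bounded factor in $L^{2q}$. This gives
\begin{align}\label{sup}\Big\|\sup_{t\le1}|v^\top Z_t|\Big\|_{2q}\le\frac{CL}\ell\,|v|_\Delta\,.\end{align}
The vector $v$ which represents asset $j$ has $|v|_\Delta=\delta_j$. By Markov's inequality, $\Q(\Omega_n^c)\le d(C/\ell)^{q}$, and \eqref{up2} follows as well. From now on we redefine $\hat X=X-Z$, which changes nothing on $\Omega_n$. Then $\dd\hat X_t=\lambda Z_t\,\dd t+\dd U_t$.

\emph{Step 4: An identity for the error.} Fix $w$ with $|w|=1$, and put $\delta=|w|_\Delta\le1$. Write $x$, $\hat x$ and $z$ for $w^\top X$, $w^\top\hat X$ and $w^\top Z$, and set
\[Q_t=\int_0^te^{-\lambda(t-s)}w\,\dd\hat x_s\,.\]
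On $\Omega_n$, definition \eqref{est} reads $w^\top\hat\Sigma w=[\hat x]_1+4\int_0^1Q_{t-}^\top\dd\hat X_t$. The product rule gives
\[Q_1^\top Z_1=-2\int_0^1Q_t^\top\lambda Z_t\,\dd t+\int_0^1Q_{t-}^\top\dd(X-U)_t+\int_0^1z_{t-}\dd\hat x_t-[\hat x]_1\,.\]
Since $\hat x=x-z$ and $[z]=[x]+[\hat x]$, we also have
\[2\int_0^1z_{t-}\dd\hat x_t=2\int_0^1z_t\,\dd x_t-z_1^2+[x]_1+[\hat x]_1\,.\]
Combining the three equations, we arrive at
\begin{align}\label{id}w^\top\hat\Sigma w-[x]_1=2\int_0^1z_t\,\dd x_t+2\int_0^1Q_{t-}^\top\dd(X+U)_t-z_1^2-2Q_1^\top Z_1\,.\end{align}

\emph{Step 5: The four terms.} We show that each term on the right has $L^q$-norm at most $CL^2\delta$. For the first and the third one this follows from \eqref{BR} and \eqref{sup}.

For a deterministic function $\varphi$ with $|\varphi|\le1$, Fubini's theorem gives
\[\int_0^1\varphi\,\dd\hat x=\int_0^1\kappa^\top\dd X+\int_0^1(\varphi w-\kappa)^\top\dd U\,,\qquad\kappa_b(r)=w_b\int_r^1\varphi(t)\lambda_be^{-\lambda_b(t-r)}\,\dd t\,.\]
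Here $|\kappa_b|\le|w_b|$, and $\int\kappa_b^2\le w_b^2\int\varphi^2$ by Young's inequality. Therefore \eqref{ker} shows that
\begin{align}\label{phi}\Big\|\int_0^1\varphi\,\dd\hat x\Big\|_{2q}\le CL/\ell\,.\end{align}
The $a$th component of $Q_t$ is $w_a$ times such an integral, with $\int\varphi^2\le1/\lambda_a$. The two matrix kernels $k$ which represent $Q_t$ thus satisfy
\[\int_0^1\|k\|_F^2\le4\sum_{a,b}\frac{w_a^2w_b^2}{\lambda_a}=4\delta^2,\qquad\|k\lambda^{-1/2}\|_F^2\le4\sum_{a,b}\frac{w_a^2w_b^2}{\lambda_b}=4\delta^2.\]
Hence $\sup_t\|Q_t\|_{2q}\le CL\delta/\ell$. By \eqref{char}, the second term in \eqref{id} has predictable variation at most $CL^2\int|Q_t|^2\dd t$, and jumps of size at most $CL|Q_{t-}|$. The jumps arrive at a rate of at most $dn$. Bounding their maximum by the sum of their $q$th powers shows that it has $L^q$-norm at most $C(dn)^{1/q}L\sup_t\|Q_t\|_q$. Since $(dn)^{1/q}\le C$, inequality \eqref{BR} gives the required bound.

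For the last term, group the frequencies into the at most $C\ell$ bands $[\mu,2\mu)$, $\mu=1,2,4,\ldots$. With $p_m(y)=y^me^{-y}/m!\in[0,1]$, we have $e^{-\lambda_at}=\sum_{m\ge0}(1-\lambda_a/(2\mu))^mp_m(2\mu t)$. Let $v_{\mu,m}$ have the entries $w_a(1-\lambda_a/(2\mu))^m$ for $\lambda_a\in[\mu,2\mu)$, and zeros elsewhere. Then $|v_{\mu,m}|_\Delta\le2^{-m}\delta$ and
\[Q_1^\top Z_1=\sum_\mu\sum_{m\ge0}v_{\mu,m}^\top Z_1\int_0^1p_m(2\mu(1-s))\,\dd\hat x_s\,.\]
By \eqref{sup}, \eqref{phi} and Cauchy--Schwarz, the $L^q$-norm is at most $CL^2\delta$.

Markov's inequality and homogeneity now yield \eqref{up1} for $H=ww^\top$, outside $\Omega_n^c$ and an event of probability $(C/\ell)^q$. For general $H$, use the spectral decomposition $H=\sum_ih_iw_iw_i^\top$ in the present coordinates. Since $S=I$, we have $V_S(H)=\sum_ih_i^2|w_i|_\Delta^2$. A union bound and Cauchy--Schwarz complete the proof.\qed

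\subsection*{Proof of Theorem \ref{adapt}}

Let $\mathcal S$ be the set of admissible matrices with entries in $n^{-2}\mathbb Z$. For large $n$ it has at most $n^{3d^2}$ elements. For each $S\in\mathcal S$, apply Theorem \ref{upper} to the model with volatility $\sigma_t\mathbf 1\{\Sigma_t\le S\}$ and the same quote times and noise. This model produces the actual data on the event that $\Sigma_t\le S$ for all $t$. In the coordinates \eqref{coord}, the theorem bounds entry $(a,b)$ of the error by $\ell^{1+8/\beta_0}(\lambda_a^{-1}+\lambda_b^{-1})^{1/2}$, while $V_S(H)=\frac12\sum_{a,b}H_{ab}^2(\lambda_a^{-1}+\lambda_b^{-1})$. A union bound and \eqref{range} thus give an event of probability at least $1-n^{-A}$ on which the following holds. For all $S\in\mathcal S$ with $\Sigma_t\le S$ for all $t$, and for all $H$,
\begin{align}\label{all}\big|\tr\big(H(\hat\Sigma(S)-[X])\big)\big|\le2d\,\ell^{1+8/\beta_0}V_S(H)^{1/2},\qquad\pm\big(\hat\Sigma(S)-[X]\big)\le\ell^{-2}S\,.\end{align}

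Start with $S_0=\lceil\ell\rceil I$. Given $S_m$, put
\[P_m=\ell\big(\hat\Sigma(S_m)+\ell^{-2}S_m+N^{-1}\big),\]
and choose $S_{m+1}\in\mathcal S$ with $P_m\le S_{m+1}\le2P_m$. If there is no such matrix, keep $S_m$. Define $\hat\Sigma^{ad}=\hat\Sigma(S_{\lceil\ell\rceil})$.

We argue by induction on the event above, for large $n$. We have $\Sigma_t\le S_0$. If $\Sigma_t\le S_m\le\ell^2I$ for all $t$, then \eqref{all} gives
\[\Sigma_t\le\ell S^*\le P_m\le\ell S^*+2S_m/\ell\,.\]
In particular $\ell N^{-1}\le P_m\le C\ell I$, so rounding the entries of $3P_m/2$ gives a valid $S_{m+1}$. Any valid choice satisfies $\Sigma_t\le S_{m+1}\le2\ell S^*+4S_m/\ell\le\ell^2I$. Iterating and using $S^*\ge I/n$, we find that $S_{\lceil\ell\rceil}\le5\ell S^*$. By Proposition \ref{prop}, $V_{S_{\lceil\ell\rceil}}\le(5\ell)^2V_{S^*}$, and \eqref{all} proves the claim.\qed

\section{Proof of Theorem \ref{lower}\label{sec:7}}

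We first write the noise as a mixture of regular distributions. Choose Lipschitz functions $\omega_m$, $m\ge0$, with $\sum_m\omega_m^2=1$ on $(0,\infty)$, as follows. Put $\omega_m(y)=\cos(\frac\pi2(\log_2(1/y)-m-1))$ on $[2^{-m-2},2^{-m}]$ and zero elsewhere, except that $\omega_0=1$ on $[1/2,\infty)$. By Assumption \ref{ass},
\[p_{j,m}:=\int\omega_m^2f_j\asymp2^{-m\beta_j},\]
and the density $\omega_m^2f_j/p_{j,m}$ has Fisher information $4p_{j,m}^{-1}\int((\omega_m\sqrt{f_j})')^2\le C4^m$. We generate each noise variable by first drawing its \emph{level} $m$, and we reveal the levels to the statistician. The triples of time, asset and level form a Poisson process $\Pi$ with intensity $n_jp_{j,m}\,\dd t$.

For a function $g:(0,1]\to\R^d$, let $g_\Pi$ be the vector of the values $g_{j_i}(t_i)$ at the points of $\Pi$. For the covariance kernel $\K$ of an $\R^d$-valued Gaussian process, let $\K_\Pi$ be the corresponding matrix. Put $D=\diag(4^{-m_i})$.

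\subsection*{The information of all quotes and of single quotes}

Fix $\eta\in(0,1)$ and put $R=(\K_\Pi+D+\eta I)^{-1}$. For $z=(t,j)$ and $k=\K(\cdot,z)$, let
\begin{align}\label{gam}\gamma(z)=\K(z,z)-k_\Pi^\top Rk_\Pi\,.\end{align}
This is the conditional variance of the process at $z$, given observations at the points of $\Pi$ with Gaussian errors of covariance $D+\eta I$. As a minimal mean squared prediction error, it is increasing in $\K$.

\begin{lem}\label{diag}
If $\K(z,z)\le1$ for all $z$, then for bounded measurable $g$
\[\E\big[g_\Pi^\top Rg_\Pi\big]\le C\sum_{j=1}^dn_j\int_0^1g_j(t)^2\,\E\big[(\gamma(t,j)+\eta)^{\beta_j/2-1}\big]\,\dd t\,.\]
\end{lem}
\begin{proof}
Let $I_g$ be the left-hand side, which is finite as $R\le I/\eta$. Put $y=Rg_\Pi$ and $D_i=4^{-m_i}+\eta$. Then
\[\sum_ig_{j_i}(t_i)\,y_i=g_\Pi^\top Rg_\Pi=y^\top R^{-1}y\ge\sum_iD_iy_i^2\,.\]
Let $\alpha(z)=g(z)-k_\Pi^\top Rg_\Pi$. By block inversion, $y_i=\alpha(z_i)/(\gamma(z_i)+D_i)$, where $\alpha$ and $\gamma$ are computed from $\Pi$ without its $i$th point. They do not depend on the level of this point. Since $p_{j,m}\asymp2^{-m\beta_j}$ and $\beta_0\le\beta_j\le2-\beta_0$, we have for $\gamma\in[0,1]$
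\[\sum_m\frac{p_{j,m}}{\gamma+\eta+4^{-m}}\le C\phi\,,\qquad\sum_m\frac{p_{j,m}(4^{-m}+\eta)}{(\gamma+\eta+4^{-m})^2}\ge c\phi\,,\qquad\phi:=(\gamma+\eta)^{\beta_j/2-1}.\]
The first bound sums two geometric series. The second one keeps a single term with $4^{-m}\asymp\gamma+\eta$. Write $\int\cdot\,\dd\nu$ for $\sum_jn_j\int_0^1\cdot\,\dd t$. Two applications of Mecke's formula give
\[I_g\le C\int|g|\,\E[|\alpha|\phi]\,\dd\nu\qquad\text{and}\qquad I_g\ge c\int\E[\alpha^2\phi]\,\dd\nu\,.\]
By Cauchy--Schwarz, $I_g\le C(\int g^2\,\E[\phi]\,\dd\nu)^{1/2}I_g^{1/2}$.
\end{proof}

The lemma is useful if $\gamma(t,j)$ is rarely much smaller than $t\delta_j^2$. By \eqref{gam}, the lemma also controls $\gamma$ itself. Applying it at all scales closes the argument, and this is where equation \eqref{fix} is needed.

\begin{lem}\label{key}
Let $\K^S$ be the covariance kernel of a Brownian motion with admissible covariance matrix $S$. For bounded measurable $g$,
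\[\E\big[g_\Pi^\top(\K^S_\Pi+D)^{-1}g_\Pi\big]\le C\int_0^1t^{\beta_0/2-1}\,g(t)^\top\Lambda g(t)\,\dd t\,.\]
\end{lem}
\begin{proof}
For $s\in(0,1]$, let $\K^s$ be the covariance kernel of
\[\xi_s(t)=E\int_0^t(r/t)^{\lambda/s}\,\dd W_r\,.\]
With $\kappa_a=\lambda_a/s\ge1$, the components of $E^{-1}\xi_s(t)$ are independent with variances $t/(2\kappa_a+1)$. By \eqref{coord}, the variance $v_s(t,j)$ of $\xi_s^j(t)$ therefore satisfies
\begin{align}\label{var}st\delta_j^2/3\le v_s(t,j)\le st\delta_j^2/2\le1\,.\end{align}
The Cameron--Martin space of $\xi_s$ consists of the functions $k=Eh$ with $h(0)=0$ and $\dot h\in L^2$. By Hardy's inequality and integration by parts, the squared norm is
\[\|k\|_s^2=\sum_a\int_0^1\Big(\dot h_a+\frac{\kappa_ah_a}t\Big)^2\dd t=\sum_a\Big(\int_0^1\dot h_a^2\,\dd t+\kappa_a(\kappa_a+1)\int_0^1\frac{h_a^2}{t^2}\,\dd t+\kappa_ah_a(1)^2\Big).\]
This expression decreases in $s$ and exceeds $\int|\dot h|^2$. Hence $\K^{s'}\le\K^s\le\K^S$ for $s'\le s$. It also shows that
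\begin{align}\label{CM}\int_0^1(st)^{-2}\,k(t)^\top\Lambda k(t)\,\dd t\le\|k\|_s^2\,.\end{align}

Let $\gamma_s$ be \eqref{gam} for the kernel $\K^s$. For $s_0\in(0,1]$, to be chosen below, put
\[\mathcal M=\sup_{s\le s_0,\ t,\ j}\ (st\delta_j^2)^{1-\beta_j/2}\,\E\big[(\gamma_s(t,j)+\eta)^{\beta_j/2-1}\big]\le1/\eta\,.\]
Since $n_j\delta_j^{\beta_j-2}=\Lambda_j$, Lemma \ref{diag} gives for $s\le s_0$
\begin{align}\label{boot}\E\big[g_\Pi^\top(\K^s_\Pi+D+\eta I)^{-1}g_\Pi\big]\le C\mathcal M\int_0^1(st)^{\beta_0/2-1}g(t)^\top\Lambda g(t)\,\dd t\,.\end{align}
Insert $g=\K^s(\cdot,z)$, for which $\|g\|_s^2=v_s(z)$. Then \eqref{gam} and \eqref{CM} yield
\[\E[v_s(z)-\gamma_s(z)]\le C\mathcal Ms^{1+\beta_0/2}v_s(z)\,.\]
We use this at the scales $2^{-i}s$, $i\ge0$, together with $\gamma_{2^{-i}s}\le\gamma_s$, \eqref{var} and Markov's inequality. The result is
\[\P\big(\gamma_s(t,j)<2^{-i}st\delta_j^2/6\big)\le C\mathcal M(2^{-i}s)^{1+\beta_0/2}.\]
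Splitting the expectation in the definition of $\mathcal M$ along these events gives
\[\mathcal M\le C\Big(1+\mathcal Ms_0\sum_{i\ge0}2^{i}\,2^{-i(1+\beta_0/2)}\Big)\le C_1(1+\mathcal Ms_0)\,,\]
where $C_1\ge1$ depends only on $\beta_0$ and $K$. Choose $s_0=1/(2C_1)$. As $\mathcal M$ is finite, $\mathcal M\le2C_1$. Now take $s=s_0$ in \eqref{boot}, use $\K^{s_0}\le\K^S$, and let $\eta\downarrow0$ by monotone convergence.
\end{proof}

\subsection*{Two hypotheses}

We may assume that $V=V_S(H)>0$. Put $\tilde H=E^\top HE$ and $G=\lambda^{-1}\tilde H$, so that
\[V=\tr(\tilde HG)=\|\lambda^{1/2}G\|_F^2\ge\|G\|_F^2\,.\]
Let $\vartheta=c_1V^{-1/2}$ with $c_1\le1/4$. With independent standard Brownian motions $B$ and $B'$ in $\R^d$, consider
\[X^\pm=\tfrac12EB'+E\big(\tfrac12I\pm\vartheta G\big)B\,.\]
These are Brownian motions whose covariance matrices satisfy $S/4\le\Sigma^\pm\le S$ and
\begin{align}\label{sep}\tr\big(H(\Sigma^+-\Sigma^-)\big)=\vartheta\tr\big(\tilde H(G+G^\top)\big)=2c_1V^{1/2}.\end{align}
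We reveal $B$ as well. The pair $(\Pi,B)$ has the same law under both hypotheses. Given this pair, the two laws of the quotes differ by the translation $2\vartheta g_\Pi$, where $g=EGB$.

Split this translation as $x+y$, and let $x$ act on the Gaussian vector $(\frac12EB')_\Pi$ and $y$ on the noise, as in the inequality of \citet{stam}. A translation by $y_i$ of a density with Fisher information $\mathcal I$ has squared Hellinger distance at most $\mathcal Iy_i^2/4$. Squared Hellinger distances are subadditive over independent components. The conditional squared Hellinger distance $\mathfrak h^2$ of the quotes is therefore bounded by
\[\mathfrak h^2\le C\min_{x+y=2\vartheta g_\Pi}\big(x^\top(\K^S_\Pi)^{-1}x+y^\top D^{-1}y\big)=4C\vartheta^2\,g_\Pi^\top(\K_\Pi^S+D)^{-1}g_\Pi\,.\]
Decompose $g=g^{(1)}+g^{(2)}$ with
\[\zeta_t=\int_0^te^{-\lambda(t-r)}G\,\dd B_r\,,\qquad g^{(1)}(t)=E\int_0^t\lambda\zeta_r\,\dd r\,,\qquad g^{(2)}(t)=E\zeta_t\,.\]
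Then $\E[|\lambda\zeta_t|^2]\le\|\lambda^{1/2}G\|_F^2/2=V/2$. The quadratic form of $g^{(1)}_\Pi$ is at most the squared Cameron--Martin norm of $g^{(1)}$ for $\K^S$, which is $\int_0^1|\lambda\zeta_t|^2\dd t$. To $g^{(2)}$ we apply Lemma \ref{key} conditionally on $B$, noting that $g^{(2)}(t)^\top\Lambda g^{(2)}(t)=|\lambda\zeta_t|^2$. Together,
\[\E[\mathfrak h^2]\le C\vartheta^2\int_0^1\big(1+t^{\beta_0/2-1}\big)\,\E[|\lambda\zeta_t|^2]\,\dd t\le Cc_1^2\,.\]
The left-hand side is the squared Hellinger distance between the two joint laws of $\Pi$, $B$ and the quotes. For small $c_1$, the total variation distance between the two laws of the observations is hence at most $1/4$. In view of \eqref{sep}, the two-point argument, see Theorem 2.2 of \citet{tsybakov}, shows that every estimator errs by at least $c_1V^{1/2}$ with probability at least $3/8$ under one of the hypotheses.\qed

\end{document}
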